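# The Limits of Revising David Poole's Specificity

Claude

*Autonomous unpublished manuscript*

## Abstract

Wirth and Stolzenburg discovered that Poole's specificity relation is not transitive and proposed a corrected ordering, CP. They ask of such a correction that it be transitive, monotonic w.r.t. conjunction, and efficiently decidable. For finite ground specifications, we prove a limit in each of these directions.

First, transitivity leaves no choice. Exactly one transitive extension of Poole's relation (in its version P3) is invariant under definitions of new atoms and adds no comparisons in two elementary cases. It is CP with simplified activation sets, and after suitable definitions each of its comparisons is a chain of two of Poole's.

Second, CP is not monotonic w.r.t. conjunction if a conjunction unites the rule sets of its conjuncts. Every invariant, transitive, and monotonic extension of either P3 or CP makes all arguments for non-strict literals equally specific.

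Third, the path criterion, which compares the derivation trees of two arguments and was introduced to lower the complexity, is coNEXPTIME-complete. It is thus unconditionally harder than the semantical relations, all of which are in coNP.

## Contents

1. Introduction
2. Basic Notions and Notation
3. Requirements Specification for a Revision
4. Transitive Revisions of Poole's Relation
5. Putting Monotonicity w.r.t. Conjunction to Test
6. Efficiency Considerations
7. Conclusion

## 1 Introduction

When two defeasible arguments conflict, one would like to follow the one that rests on more specific information. Poole [1985] turned this idea into a relation on arguments. It was reformulated in [Simari & Loui, 1992], studied algorithmically in [Stolzenburg et al., 2003], and adopted as a comparison criterion in defeasible logic programming [García & Simari, 2004].

Wirth and Stolzenburg [2013] showed that none of its three versions P1, P2, P3 is transitive, and introduced the quasi-ordering CP. Their paper leaves the following picture of what remains to be done.

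1. The transitive closure of P3 is regarded as a different and inferior repair, and a further narrowing of CP is planned (§8 there).
2. Monotonicity w.r.t. conjunction is declared indispensable (§4 there), and CP is credited with it (§8 there, and the abstract of [Wirth & Stolzenburg, 2014]).
3. Efficiency is left open. The syntactic candidate examined is the path criterion of [Stolzenburg et al., 2003], which compares two given derivation trees in cubic time (§7.2.3 there).

The journal version [Wirth & Stolzenburg, 2016] adds a variant ordering as a step toward tractability, and [Furbach et al., 2015] reports on an implementation. We know of no published characterization of the possible repairs, and of no lower bound for the path criterion.

In this paper, after fixing notation in §2 and requirements in §3, we show in §4 that the two repairs of item 1 almost coincide. Let CS be the variant of CP with simplified activation sets. Once new atoms may be defined, the transitive closure of P3 is exactly CS on the original arguments (Theorem 4.3). Under the requirements of §3.1 and §3.2, CS is the *only* transitive extension of P3 (Theorem 4.6).

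Moreover, in §5, we show that the monotonicity of item 2 fails for conjunctions that unite two rule sets. On an example with four defeasible rules, conjunction strictly reverses the preferences of P1, P2, P3, CS, and CP alike (Theorem 5.2). Enlarging P3 or CP does not help: together with transitivity and invariance under definitions, monotonicity erases all preferences between defeasible arguments (Theorem 5.3).

Finally, in §6, we prove that the path criterion on the trees of two arguments is coNEXPTIME-complete, already for acyclic ground specifications with a single fact (Theorem 6.4). We conclude with §7.

## 2 Basic Notions and Notation

### 2.1 Specifications and Arguments

We use the framework of [Wirth & Stolzenburg, 2013], restricted to the finite ground case. As in [García & Simari, 2004], facts are the only unconditional rules.

**Definition 2.1 (Specification).** A *literal* is a ground atom or its negation. A *specification* $\Sigma=(\Pi^F,\Pi^G,\Delta)$ consists of finite sets of

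- *facts*, which are literals,
- *general rules* $L\Leftarrow L_1\wedge\dots\wedge L_k$, and
- *defeasible rules* $L\leftarrow L_1\wedge\dots\wedge L_k$,

where always $k\ge1$. We set $\Pi:=\Pi^F\cup\Pi^G$.

For a set $P$ of literals and rules, $\mathfrak T(P)$ is the least set that contains the literals of $P$ and is closed under its rules. We call $P$ *non-contradictory* if $\mathfrak T(P)$ contains no atom together with its negation, and we assume this of $\Pi$. For $\mathcal A\subseteq\Delta$ and a set $H$ of literals, we abbreviate
$$S:=\mathfrak T(\Pi),\qquad D:=\mathfrak T(\Pi\cup\Delta),\qquad \mathcal A[H]:=\mathfrak T(H\cup\mathcal A\cup\Pi^G).$$
The facts are not available in $\mathcal A[H]$. In particular, $\mathcal A[\emptyset]=\emptyset$.

**Definition 2.2 (Argument).** An *argument* is a pair $(\mathcal A,L)$ with $\mathcal A\subseteq\Delta$ and $L\in\mathfrak T(\Pi\cup\mathcal A)$. It is *strict* if $L\in S$, and *defeasible* otherwise. It is *minimal* if no proper subset of $\mathcal A$ gives an argument for $L$, and *non-contradictory* if $\Pi\cup\mathcal A$ is.

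Many authors admit only minimal, non-contradictory arguments. Every argument that we construct has both properties, so our theorems hold under that convention as well.

### 2.2 The Relations P1, P2, P3, CP, and CS

**Definition 2.3 (Activation).** A set $H$ of literals

- *activates* $(\mathcal A,L)$ if $L\in\mathcal A[H]$;
- activates it *non-trivially* if, in addition, $L\notin\emptyset[H]$;
- activates it *widely* if $L\in\mathfrak T(\mathcal A[H]\cup\Pi)$.

In [Wirth & Stolzenburg, 2013], the sets of the first kind are called simplified activation sets, and those of the third kind activation sets.

**Definition 2.4 (Specificity Relations).** Let $X=(\mathcal A,L)$ and $Y=(\mathcal B,M)$ be arguments.

- $X\lesssim_{P1}Y$ if each $H\subseteq D$ that activates $X$, but not $(\mathcal B,L)$, activates $Y$.
- $X\lesssim_{P2}Y$ if each $H\subseteq D$ that activates $X$ non-trivially activates $Y$.
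- $X\lesssim_{P3}Y$ if $X\lesssim_{P2}Y$, and $X$ is strict in case $Y$ is.
- $X\lesssim_{CP}Y$ if $X$ is strict, or if $Y$ is defeasible and each $H\subseteq S$ that widely activates $X$ widely activates $Y$.
- $X\lesssim_{CS}Y$ if $X$ is strict, or if $Y$ is defeasible and each $H\subseteq S$ that activates $X$ activates $Y$.

The smaller argument is the more specific one. We write $X\approx Y$ if the relation holds in both directions, and $X<Y$ if it holds only from $X$ to $Y$.

The relation CS appears without a name in the remark after Theorem 5.15 of [Wirth & Stolzenburg, 2013]. It coincides with CP under condition 1 of that theorem, which says that wide activation yields no additional literals outside $S$. The following facts are also from that paper.

**Lemma 2.5.** *CS is a quasi-ordering, and we have ${\lesssim_{P3}}\subseteq{\lesssim_{P2}}\subseteq{\lesssim_{P1}}$ and ${\lesssim_{P3}}\subseteq{\lesssim_{CS}}$.*

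**Proof of Lemma 2.5.** CS ranks the strict arguments first and compares the others by inclusion of families of sets. Hence it is a quasi-ordering. The first inclusion holds by definition, and the second because $\emptyset[H]\subseteq\mathcal B[H]$. For the last, note that $H\subseteq S$ implies $\emptyset[H]\subseteq S$. So if such a set activates a defeasible argument, it does so non-trivially. **Q.e.d. (Lemma 2.5)**

### 2.3 Elementary Arguments

There is one situation in which the meaning of specificity is undisputed.

**Definition 2.6 (Elementary Argument).** An argument $(\{L\leftarrow\bigwedge B\},L)$ is *elementary with condition $B$* if $B\subseteq S$ and $L$ is neither a fact nor the conclusion of a general rule.

**Lemma 2.7.** *Let $X$ and $Y$ be elementary with conditions $B$ and $C$. For each of the five relations, $X\lesssim Y$ holds if and only if $C\subseteq\emptyset[B]$.*

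**Proof of Lemma 2.7.** Both arguments are defeasible. For both, wide activation is the same as activation, because $\Pi$ has no rule for their literals. A set $H$ that activates $X$ non-trivially satisfies $B\subseteq\emptyset[H]$. Thus $C\subseteq\emptyset[B]$ implies $X\lesssim_{P3}Y$, and the other four relations follow.

If $C\not\subseteq\emptyset[B]$, then the rule of $Y$ never fires from $B$, and only literals of $S$ are obtained with it. As $B$ activates $X$ non-trivially, $H:=B$ refutes all five relations. **Q.e.d. (Lemma 2.7)**

## 3 Requirements Specification for a Revision

A *notion* $N$ assigns to each specification a binary relation $\lesssim_N$ on its arguments. Transitivity and containment of notions are understood to hold in every specification. We call $N$ *degenerate* if, in every specification, $X\lesssim_NY$ holds for all defeasible $X$ and $Y$.

### 3.1 Stability under Definitions

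Giving a name to some combination of literals should not alter the comparison of two arguments that never use this name.

**Definition 3.1 (Definitional Extension, Stable).** A *definitional extension* $\Sigma^+$ of $\Sigma$ results from adding finitely many general and defeasible rules whose conclusions are atoms not occurring in $\Sigma$. A notion is *stable* if it always compares the arguments of $\Sigma$ in the same way in $\Sigma$ and in $\Sigma^+$.

We write $S^+$ and $D^+$ for the sets $S$ and $D$ of the extension. Literals over the atoms of $\Sigma$ are *old*, and $H_0$ denotes the set of old literals in $H$.

**Lemma 3.2.** *The old part of $\mathcal A[H]$, formed in $\Sigma^+$, is $(\mathcal A\cap\Delta)[H_0]$, formed in $\Sigma$. The old parts of $S^+$ and $D^+$ are $S$ and $D$. All five notions of Definition 2.4 are stable.*

**Proof of Lemma 3.2.** Only old rules have old conclusions, and their conditions are old. By induction on derivations, the old part of a theory is therefore the theory of its old literals and rules. This gives the first two claims. It also shows that each kind of activation of an old pair $(\mathcal A,L)$ depends only on $H_0$. As $H$ ranges over the subsets of $S^+$ or $D^+$, the set $H_0$ ranges over those of $S$ or $D$, respectively. **Q.e.d. (Lemma 3.2)**

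### 3.2 Caution

A revision should not add comparisons in the two cases where P3 is clearly right.

**Definition 3.3 (Cautious).** A notion $N$ is *cautious* if $X\lesssim_NY$ implies $X\lesssim_{P3}Y$ whenever

1. $X$ is defeasible and $Y$ is strict (so that $X\lesssim_NY$ must fail), or
2. $X$ and $Y$ are both elementary.

By Lemma 2.7, the notions P3, CS, and CP are cautious.

### 3.3 Monotonicity w.r.t. Conjunction

**Definition 3.4 (Conjunction, Monotonic).** Let $X=(\mathcal A,L)$ and $Z=(\mathcal B,M)$ be arguments. Suppose that the atom $g$ occurs in the specification only as the conclusion of the rule $g\Leftarrow L\wedge M$. Then $X\wedge Z:=(\mathcal A\cup\mathcal B,g)$ is a *conjunction* of $X$ and $Z$.

A relation is *monotonic* if, for all defeasible arguments whose conjunctions exist,
$$X\lesssim Y\ \text{ and }\ Z\lesssim W\qquad\text{imply}\qquad X\wedge Z\lesssim Y\wedge W .$$

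The requirement is informal in §4 of [Wirth & Stolzenburg, 2013]. If it is confined to conjuncts with one and the same rule set, CS and CP satisfy it: a set $H\subseteq S$ then (widely) activates the conjunction exactly if it (widely) activates both conjuncts. In general, however, each conjunct brings its own rules, and the conjunction needs their union.

## 4 Transitive Revisions of Poole's Relation

### 4.1 The Transitive Closure of P3

The closure of P3 is larger than one may expect.

**Example 4.1 (Example 6.2 of [Wirth & Stolzenburg, 2013]).** Take the fact $\mathsf{emu}$, no general rules, and the defeasible rules of
$$X:=(\{\mathsf{bird}\leftarrow\mathsf{emu},\ \mathsf{flies}\leftarrow\mathsf{bird}\},\mathsf{flies}),\qquad Y:=(\{\neg\mathsf{flies}\leftarrow\mathsf{emu}\},\neg\mathsf{flies}).$$
Here $Y<_{P3}X$, whereas $X\approx_{CP}Y$. Now let $V:=(\{\mathsf{bird}\leftarrow\mathsf{emu}\},\mathsf{bird})$. A set that activates $X$ non-trivially contains $\mathsf{bird}$ or $\mathsf{emu}$. A set that activates $V$ non-trivially contains $\mathsf{emu}$. Hence $X\lesssim_{P3}V\lesssim_{P3}Y$, and the closure of P3 agrees with CP on $X$ and $Y$.

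The argument $V$ absorbs the set $\{\mathsf{bird}\}$ by making it trivial. With some definitions, a single argument can absorb all sets that are not contained in $S$.

We use the standard device of a renamed copy of a program. Choose a new atom $\ell'$ for each $\ell\in D$. The *copy of* $\mathcal A\cup\Pi^G$ consists of the *general* rules $\ell_0'\Leftarrow\ell_1'\wedge\dots\wedge\ell_k'$, one for each rule of $\mathcal A\cup\Pi^G$ whose conclusion $\ell_0$ and conditions $\ell_1,\dots,\ell_k$ all lie in $D$. For $K\subseteq D$, the copy derives from $\{\ell':\ell\in K\}$ exactly the set $\{\ell':\ell\in\mathcal A[K]\}$.

**Lemma 4.2.** *For each argument $X$ of $\Sigma$ there are a definitional extension $\Sigma_X$ of linear size and an argument $X^*$ of $\Sigma_X$ such that*

1. *$X\approx_{P3}X^*$, and*
2. *$X^*\lesssim_{P3}Y$ for every argument $Y$ of $\Sigma$ with $X\lesssim_{CS}Y$.*

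**Proof of Lemma 4.2.** Let $X=(\mathcal A,L)$. It suffices to show $X\lesssim_{P3}X^*$ and item 2, since item 2 applies to $Y=X$.

If $X$ is strict, add $t\Leftarrow\ell$ for all $\ell\in D$ and set $X^*:=(\emptyset,t)$. Every subset of $D^+$ that activates $X$ meets $D$, so it activates $X^*$. Moreover, $X^*$ is strict and is never activated non-trivially. Hence $X^*\lesssim_{P3}Y$ for all $Y$.

Now let $X$ be defeasible. With new atoms $t$ and $n$, add the copy of $\mathcal A\cup\Pi^G$ and the following rules:
$$
\begin{array}{lll}
(1)& t\Leftarrow\ell & (\ell\in S),\\
(2)& n\Leftarrow\ell & (\ell\in D\setminus S),\\
(3)& n\Leftarrow\ell' & (\ell\in D),\\
(4)& \ell'\Leftarrow\ell\wedge n & (\ell\in D),\\
(5)& n\leftarrow t .
\end{array}
$$
Set $\mathcal N:=\{n\leftarrow t\}$ and $X^*:=(\mathcal N,L')$. The set $S$ is non-empty, and $S\cup\{t\}$ is closed under all general rules. Thus $S^+=S\cup\{t\}$, and $L'\notin S^+$.

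Let $H\subseteq D^+$ activate $X$. Then $L\in\mathcal A[H_0]$, and so $H_0\ne\emptyset$. We get $n\in\mathcal N[H]$, either by (1) and (5) or by (2). Now (4) and the copy give $L'\in\mathcal N[H]$. Taking $H=\Pi^F$ shows that $X^*$ is an argument, and the general case shows $X\lesssim_{P3}X^*$.

Conversely, let $H\subseteq D^+$ activate $X^*$ non-trivially. Then $n\notin\emptyset[H]$, since otherwise $\mathcal N[H]=\emptyset[H]$. By (2) and (3), this forces $H\subseteq S\cup\{t\}$. So all primed atoms of $\mathcal N[H]$ arise by (4) from its old part $\emptyset[H_0]$, and then by the copy. From $L'\in\mathcal N[H]$ we conclude $L\in\mathcal A[H_0]$, where $H_0\subseteq S$.

If $X\lesssim_{CS}Y$, then $Y$ is defeasible and $H_0$ activates $Y$. Hence $H$ activates $Y$, which proves $X^*\lesssim_{P3}Y$. **Q.e.d. (Lemma 4.2)**

**Theorem 4.3.** *Every specification $\Sigma$ has a definitional extension $\Sigma^+$ such that the following are equivalent for all arguments $X,Y$ of $\Sigma$:*

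1. *$X\lesssim_{CS}Y$.*
2. *$X\lesssim_{P3}V\lesssim_{P3}Y$ for some argument $V$ of $\Sigma^+$.*
3. *In some definitional extension of $\Sigma$, the pair $(X,Y)$ belongs to the transitive closure of P3.*

**Proof of Theorem 4.3.** Let $\Sigma^+$ be the union of the finitely many $\Sigma_X$, with pairwise disjoint sets of new atoms. It is a definitional extension of each $\Sigma_X$. So item 1 implies item 2 by Lemmas 4.2 and 3.2. Item 2 trivially implies item 3. Item 3 implies item 1 because CS contains P3, is transitive, and is stable. **Q.e.d. (Theorem 4.3)**

**Corollary 4.4.** *CS is the least stable and transitive notion that contains P3.*

The passage to an extension cannot be omitted from Theorem 4.3.

**Example 4.5.** Take the facts $a,b$, no general rules, and the defeasible rules of
$$X:=(\{p\leftarrow a,\ q\leftarrow b,\ g\leftarrow p\wedge q\},g),\qquad Y:=(\{\neg g\leftarrow a\wedge b\},\neg g).$$
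Then $X\lesssim_{CS}Y$. Suppose that a P3-chain leads from $X$ to $Y$. All its members are defeasible. By Lemma 2.5, none of them is activated by $\{a\}$, so none has the literal $p$. The set $\{p,b\}$ is therefore trivial for no member. It activates $X$, hence each member in turn. But it does not activate $Y$.

### 4.2 Uniqueness

**Theorem 4.6.** *CS is the only stable, transitive, and cautious notion that contains P3.*

**Proof of Theorem 4.6.** We have seen that CS has these properties. Let $N$ have them too. By Corollary 4.4, $N$ contains CS.

For the converse, let $X\lesssim_NY$, where $Y=(\mathcal B,M)$. If $X$ is strict, then $X\lesssim_{CS}Y$. Otherwise $Y$ is defeasible as well, by caution. Let $H\subseteq S$ activate $X$. We have to show that $H$ activates $Y$.

Extend $\Sigma$ by the copy of $\mathcal B\cup\Pi^G$ and by the rules $\ell'\Leftarrow\ell$ for $\ell\in S$. For all $K\subseteq S$ we then have
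$$M'\in\emptyset[K]\quad\text{if and only if}\quad K\text{ activates }Y. \tag{6}$$
In particular, $M'\in S^+$. With new atoms $p$ and $q$, add also the defeasible rules of the two elementary arguments
$$E:=(\{p\leftarrow\textstyle\bigwedge H\},p),\qquad F:=(\{q\leftarrow M'\},q).$$

If $K\subseteq S^+$ activates $E$, then $H\subseteq\emptyset[K]$, so $K$ activates $X$. If $K\subseteq S^+$ activates $Y$, then so does $K_0\subseteq S$, and $K$ activates $F$ by (6). Using the stability of $N$, we obtain
$$E\lesssim_{CS}X\lesssim_NY\lesssim_{CS}F$$
in the extension, and hence $E\lesssim_NF$. Caution and Lemma 2.7 give $M'\in\emptyset[H]$. By (6), $H$ activates $Y$. **Q.e.d. (Theorem 4.6)**

### 4.3 Relation between P3 and CP

Theorem 5.15 of [Wirth & Stolzenburg, 2013] proves that CP contains P3 under a condition on the strict rules. One might hope to remove the condition by enlarging CP slightly. This is impossible.

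**Theorem 4.7.** *Every stable and transitive notion that contains both P3 and CP is degenerate.*

**Proof of Theorem 4.7.** Let $X$ and $Y=(\mathcal B,M)$ be defeasible, and pass to $\Sigma_Y$. A set $H\subseteq S^+$ that widely activates $X$ is non-empty. So $n\in\mathcal N[H]$ by (1) and (5). From $n$ and the facts, the general rules derive $\ell'$ for all $\ell\in\mathcal B[S]$, in particular $M'$. Thus $H$ widely activates $Y^*$. We get $X\lesssim_{CP}Y^*\lesssim_{P3}Y$, and transitivity and stability complete the proof. **Q.e.d. (Theorem 4.7)**

## 5 Putting Monotonicity w.r.t. Conjunction to Test

### 5.1 Conjunction Can Reverse a Preference

The union of two arguments may be contradictory or non-minimal [García & Simari, 2004, Example 3.2]. Neither defect occurs in the following example.

**Example 5.1 (Counterexample to the Monotonicities).** Let
$$\Pi^F:=\{a,b,c\},\qquad \Pi^G:=\{\,b\Leftarrow p,\ \ a\Leftarrow\neg p,\ \ c\Leftarrow\neg q,\ \ g\Leftarrow p\wedge q,\ \ h\Leftarrow\neg p\wedge\neg q\,\},$$
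and let $\Delta$ consist of the four rules of
$$
\begin{array}{ll}
X:=(\{p\leftarrow a\wedge c\},p), & Y:=(\{\neg p\leftarrow a\},\neg p),\\
Z:=(\{q\leftarrow a\wedge b\wedge c\},q),\qquad & W:=(\{\neg q\leftarrow b\wedge c\},\neg q).
\end{array}
$$
The literals of $X\wedge Z$ and $Y\wedge W$ are $g$ and $h$, respectively.

**Theorem 5.2.** *In Example 5.1, each of P1, P2, P3, CS, and CP gives*
$$X<Y,\qquad Z<W,\qquad Y\wedge W<X\wedge Z .$$
*Hence none of them is monotonic, and neither is any relation that retains the strict preferences on which all five agree.*

**Proof of Theorem 5.2.** The arguments $X,Y,Z,W$ are elementary, and the sets $\{a\}$ and $\{b,c\}$ are closed under $\Pi^G$. So Lemma 2.7 gives the first two claims.

Let $H$ activate $Y\wedge W$ non-trivially. Then both $\neg p$ and $\neg q$ are obtained from $H$. The only available rule for $\neg p$ needs $a$, and the only one for $a$ needs $\neg p$. So $H$ contains $a$ or $\neg p$, and in both cases $a\in\emptyset[H]$. In the same way, $H$ contains $c$ or $\neg q$, and $c\in\emptyset[H]$. With the rules of $X\wedge Z$ we now derive $p$, $b$, $q$, and $g$, in this order.

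Thus $Y\wedge W\lesssim X\wedge Z$ holds for P3, and by Lemma 2.5 for P2, P1, and CS. It holds for CP as well: since $\Pi$ has no rule for $p,\neg p,q,\neg q$, wide activation of the two conjunctions is the same as activation.

Finally, $\{a,c\}\subseteq S$ activates $X\wedge Z$ non-trivially. With the rules of $Y\wedge W$ it yields only $\{a,c,\neg p\}$, which contains neither $g$ nor $h$. This refutes $X\wedge Z\lesssim Y\wedge W$ for all five relations. **Q.e.d. (Theorem 5.2)**

### 5.2 Monotonic Extensions Are Degenerate

The reversal arises because one conjunct supplies a premise of the other. It might seem that we could accept a tie in such cases, or forbid general rules that lead from defeasible conclusions back to facts. The next theorem shows that the ties spread to all defeasible arguments, and its proof introduces no rule of that kind.

**Theorem 5.3.** *Every stable, transitive, and monotonic notion that contains P3 or contains CP is degenerate.*

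**Proof of Theorem 5.3.** Let $N$ be such a notion. By Corollary 4.4, it contains CS or CP. So it contains every comparison that holds for both.

Let $X$ and $Y$ be defeasible arguments of $\Sigma$. With new atoms $t,u,v,w,r,z,g,h$, add the general rules
$$t\Leftarrow\ell\ \ (\ell\in S),\qquad r\Leftarrow w\wedge u,\qquad r\Leftarrow w\wedge\textstyle\bigwedge S,\qquad g\Leftarrow z\wedge u,\qquad h\Leftarrow z\wedge v,$$
and the defeasible rules of
$$U:=(\{u\leftarrow t\},u),\qquad V:=(\{v\leftarrow t\},v),\qquad Z:=(\{w\leftarrow t,\ z\leftarrow r\},z).$$
Then $S^+=S\cup\{t\}$. No general rule concludes $u$, $v$, or $z$. So wide activation is the same as activation for $U$, $V$, $Z\wedge U$, and $Z\wedge V$. For $H\subseteq S^+$ we observe:

- $H$ activates $U$, $V$, or $Z\wedge U$ exactly if $H\neq\emptyset$. For $Z\wedge U$, we derive $t,u,w,r,z,g$ in this order.
- $H$ activates $Z\wedge V$ only if $S\subseteq\emptyset[H]$. Indeed, $u$ is unavailable here, so $r$ must come from its second rule.

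The empty set does not activate $X$, not even widely, whereas $S$ activates $Y$. Consequently both CS and CP, and therefore $N$, give
$$X\lesssim Z\wedge U,\qquad Z\lesssim Z,\qquad U\lesssim V,\qquad Z\wedge V\lesssim Y.$$
Monotonicity yields $Z\wedge U\lesssim_NZ\wedge V$. By transitivity, $X\lesssim_NY$ holds in the extension, and by stability it holds in $\Sigma$. **Q.e.d. (Theorem 5.3)**

## 6 Efficiency Considerations

All five relations of Definition 2.4 are in coNP when the specification is part of the input. Indeed, theories can be computed in polynomial time, so we can test strictness directly and verify a violating set $H$. The path criterion was meant to replace the search through these sets by something cheaper.

### 6.1 The Path Criterion

**Definition 6.1 (Tree of an Argument, Path Criterion).** A *tree of* $(\mathcal A,L)$ is a finite tree labeled with literals, with $L$ at the root and facts at the leaves. The label of each inner node is the conclusion of a rule of $\Pi^G\cup\mathcal A$ whose conditions label its children. Each leaf determines a *path*, namely the set of labels on its branch, the root node being omitted.

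We write $T_1\unlhd T_2$ if every path of $T_2$ includes a path of $T_1$. We write $X\le Y$ if for every tree $T_1$ of $X$ there is a tree $T_2$ of $Y$ with $T_1\unlhd T_2$.

This is the criterion of [Stolzenburg et al., 2003] as discussed in §7.2.3 of [Wirth & Stolzenburg, 2013]. The discussion there concerns the trees of an argument, although the wording of Definition 7.5 does not mention the rule sets. We make the restriction to $\Pi\cup\mathcal A$ explicit, and our lower bound depends on it. Without it, any two arguments for the same literal would be tied, and the criterion would not imply P2.

### 6.2 Encoding Exponentially Large Graphs

We use the following result of [Papadimitriou & Yannakakis, 1986]: *it is NEXPTIME-complete to decide whether a graph on $\{0,1\}^n$, whose adjacency relation is given by a Boolean circuit with $2n$ inputs, is 3-colorable.*

Fix such a graph, with $n\geq1$, and let the colors be $00$, $01$, and $10$. For vertices $u,v$ and $\alpha,\beta\in\{0,1\}^2$, call $(u,\alpha,v,\beta)$ a *conflict* if

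- $\alpha=11$, or
- $u=v$ and $\alpha\ne\beta$, or
- $u$ and $v$ are adjacent and $\alpha=\beta$.

Two maps $F_1,F_2:\{0,1\}^n\to\{0,1\}^2$ have no conflict $(u,F_1(u),v,F_2(v))$ exactly if $F_1=F_2$ is a proper 3-coloring. Testing two copies of an assignment against each other is a familiar idea from two-prover protocols [Fortnow et al., 1994].

By the translation of [Tseitin, 1968], we obtain in polynomial time a formula $\psi$ in conjunctive normal form with the following property. An assignment to its first $2n+4$ variables extends to a model exactly if it spells a conflict. Let $\psi$ have the variables $1,\dots,m$ and the non-empty clauses $1,\dots,r$.

*Block 1* consists of the indices $1,\dots,n+2$, and *block 2* of $n+3,\dots,2n+4$. In each block, the first $n$ indices are *vertex indices* and the last two are *color indices*.

**Example 6.2 (The Specification of a Graph).** Unless restricted, $i$ ranges over $1,\dots,m$, $c$ over $\{0,1\}$, and $b$ over $\{1,2\}$. The only fact is $a$. The general rules are
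$$z_i\Leftarrow x_i^c,\qquad\qquad k_j\Leftarrow e_i^c\quad\text{if the value $c$ of variable $i$ satisfies clause $j$.}$$
Let $E_i$ stand for $x_i^0\wedge x_i^1$ if $i$ is a vertex index, and for $z_i$ if $i$ is a color index. We define $\Delta:=\mathcal A_1\cup\mathcal A_2$ as follows.

Both sets contain the rules $e_i^c\leftarrow a$ and $d_b\leftarrow a$. In addition, $\mathcal A_1$ contains
$$
\begin{array}{ll}
h\leftarrow w\wedge E_1\wedge E_{n+3}\wedge\bigwedge_{i,c}y_i^c,\qquad\\
x_i^c\leftarrow E_{i+1} & \text{if $i$ and $i+1$ lie in the same block},\\
x_i^c\leftarrow d_b & \text{if $i$ is the last index of block $b$},\\
y_i^c\leftarrow e_i^c,
\end{array}
$$
and $\mathcal A_2$ contains
$$
\begin{array}{ll}
\neg h\leftarrow w\wedge z_1,\\
x_i^c\leftarrow y_i^c,\\
y_i^c\leftarrow z_{i+1} & \text{if } i<m,\\
y_m^c\leftarrow d_1\wedge d_2\wedge k_1\wedge\dots\wedge k_r.\qquad
\end{array}
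$$
Finally, each of the two sets gets one rule $w\leftarrow a\wedge\bigwedge C$. Here $C$ consists of the conclusions of all other rules of that set, except $h$ and $\neg h$.

The example is acyclic, because every rule has its conclusion strictly to the left of its conditions in the list
$$\{h,\neg h\},\ \ w,\ \ z_1,\ x_1^c,\ y_1^c,\ \dots,\ z_m,\ x_m^c,\ y_m^c,\ \ \{d_b,k_j\},\ \ e_i^c,\ \ a .$$
Going through the list from right to left, we see that every literal reachable from $h$ by rules of $\Pi^G\cup\mathcal A_1$ is derivable from $\Pi\cup\mathcal A_1$. The same holds for $\neg h$ and $\mathcal A_2$.

So $(\mathcal A_1,h)$ and $(\mathcal A_2,\neg h)$ are arguments. They are non-contradictory, as neither derives both $h$ and $\neg h$. They are also minimal: in each of them, every defeasible rule is the only available rule for its conclusion, and the rule for $w$ makes all these conclusions necessary.

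**Lemma 6.3.** *We have $(\mathcal A_1,h)\le(\mathcal A_2,\neg h)$ if and only if the graph is not 3-colorable.*

**Proof of Lemma 6.3.**

*The trees $T_1$ of $(\mathcal A_1,h)$.* Outside the subtree of $w$, such a tree branches on both values at each vertex index. At each node labeled $z_i$, it selects one value by its choice of a general rule. These choices are independent at different nodes. So $T_1$ determines two maps $F_1,F_2:\{0,1\}^n\to\{0,1\}^2$, one for each block, and every pair of maps arises from some tree. The paths of $T_1$ are the following.

- (a) Paths that contain $w$. One of them is $\{w,a\}$.
- (b) The paths $\{y_i^c,e_i^c,a\}$, for all $i$ and $c$.
- (c) One path for each block $b$ and each vertex $u$. It consists of $d_b$, $a$, the atoms $z_i$ for the color indices of the block, and the atoms $x_i^c$ that spell $(u,F_b(u))$ on the block.

*The trees $T_2$ of $(\mathcal A_2,\neg h)$.* Below the child $z_1$ of the root, such a tree runs along a chain that selects an assignment $\sigma\in\{0,1\}^m$. The labels of this chain form the set
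$$R_\sigma:=\{\,z_i,\ x_i^{\sigma_i},\ y_i^{\sigma_i} : 1\le i\le m\,\}.$$
For each clause $j$, the tree then selects a variable $i_j$ and a value $c_j$ of it that satisfies the clause. All such selections are possible. The paths of $T_2$ are the following.

- (a′) Paths that contain $w$ and $a$.
- (b′) The paths $R_\sigma\cup\{k_j,e_{i_j}^{c_j},a\}$, for $1\le j\le r$.
- (c′) The paths $R_\sigma\cup\{d_b,a\}$, for $b=1,2$.

*Comparison.* Every path (a′) includes the path $\{w,a\}$ of $T_1$.

A path (b′) contains none of $w,d_1,d_2$, and only one atom $e_i^c$. So the only path of $T_1$ that it can include is $\{y_{i_j}^{c_j},e_{i_j}^{c_j},a\}$. It does so exactly if $\sigma_{i_j}=c_j$.

A path (c′) contains neither $w$ nor any $e_i^c$, and only one atom $d_b$. So it can include only a path (c) of block $b$. It does so exactly if $\sigma$ spells $(u,F_b(u))$ on that block for some $u$.

Hence, given $T_1$, a tree $T_2$ with $T_1\unlhd T_2$ exists exactly if $\psi$ has a model that begins with $(u,F_1(u),v,F_2(v))$ for some $u$ and $v$. This means that $F_1$ and $F_2$ have a conflict. It holds for all $T_1$ exactly if there is no proper 3-coloring. **Q.e.d. (Lemma 6.3)**

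### 6.3 The Complexity of the Path Criterion

**Theorem 6.4.** *Given a finite ground specification and two arguments $X,Y$, it is coNEXPTIME-complete to decide $X\le Y$. Hardness holds even if*

- *the specification is acyclic and has a single fact,*
- *every general rule has a single literal as its condition, and*
- *$X$ and $Y$ are minimal, non-contradictory arguments for complementary literals.*

**Proof of Theorem 6.4.** Example 6.2 can be built in polynomial time, so hardness follows from Lemma 6.3.

For membership, let $\mathcal U$ be an upward closed family of subsets of $D$. Say that a tree *lies in* $\mathcal U$ if all its paths belong to $\mathcal U$. Then $X\not\le Y$ holds exactly if, for some such $\mathcal U$, a tree of $X$ lies in $\mathcal U$ but no tree of $Y$ does. Indeed, if $T_1$ has no partner $T_2$, we take the upward closure of its set of paths. Conversely, if $T_1$ lies in $\mathcal U$ and $T_1\unlhd T_2$, then $T_2$ lies in $\mathcal U$.

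We can guess $\mathcal U$ and check that it is upward closed in exponential time. To test whether some tree of $(\mathcal A,L)$ lies in $\mathcal U$, compute the least set $G$ of pairs $(\ell,K)$, with $\ell\in D$ and $K\subseteq D$, such that $(\ell,K)\in G$ whenever

- $\ell$ is a fact and $K\in\mathcal U$, or
- some rule of $\Pi^G\cup\mathcal A$ with conclusion $\ell$ has $(\ell_i,K\cup\{\ell_i\})\in G$ for all its conditions $\ell_i$.

By induction, $(\ell,K)\in G$ holds exactly if some tree of $(\mathcal A,\ell)$ satisfies $K\cup P\in\mathcal U$ for all its paths $P$. So we only have to look up $(L,\emptyset)$. As there are $|D|\cdot2^{|D|}$ pairs, this takes exponential time. **Q.e.d. (Theorem 6.4)**

The nondeterministic time hierarchy theorem gives $\mathrm{NP}\ne\mathrm{NEXPTIME}$ [Seiferas et al., 1978]. So the following needs no complexity-theoretic assumption.

**Corollary 6.5.** *The path criterion is not in coNP. In particular, it is not decidable in polynomial time, and it has no polynomial-time many-one reduction to any of P1, P2, P3, CS, and CP.*

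Stolzenburg et al. [2003] also work with pruned trees. Our lower bound persists if we admit, in addition, trees that are cut off at some inner nodes. In Example 6.2, each such tree $T$ can be completed to a tree $\widehat T$ of the same argument, and $T\unlhd\widehat T$. Since $\unlhd$ is transitive, a partner for $\widehat T_1$ is also one for $T_1$, and a partner $T_2$ can be replaced by $\widehat T_2$. Thus Lemma 6.3 remains valid.

## 7 Conclusion

The central step of Wirth and Stolzenburg was to draw activation sets from the strict theory only. For finite ground specifications, this step is forced: every stable, cautious, and transitive extension of P3 equals CS. A stable and transitive notion that is narrower than CS must discard some comparisons of P3. Their second change, wide activation, cannot be combined with P3 in a stable and transitive notion that is not degenerate.

Monotonicity w.r.t. conjunction, in the sense of Definition 3.4, is out of reach for any relation that keeps the strict preferences shared by the five relations studied here. To retain this requirement, one has to give up some of these preferences or keep the rules of the two conjuncts from interacting.

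As for efficiency, the cubic bound for comparing two trees does not carry over to arguments. A small argument can have trees that encode arbitrary colorings of an exponentially large graph, and so the path criterion is provably harder than testing activation sets.

## References

[Fortnow et al., 1994] L. Fortnow, J. Rompel, and M. Sipser. On the power of multi-prover interactive protocols. *Theoretical Computer Science* 134:545–557.

[Furbach et al., 2015] U. Furbach, C. Schon, F. Stolzenburg, K.-H. Weis, and C.-P. Wirth. The RatioLog project: Rational extensions of logical reasoning. arXiv:1503.06087.

[García & Simari, 2004] A. J. García and G. R. Simari. Defeasible logic programming: An argumentative approach. *Theory and Practice of Logic Programming* 4:95–138. arXiv:cs/0302029.

[Papadimitriou & Yannakakis, 1986] C. H. Papadimitriou and M. Yannakakis. A note on succinct representations of graphs. *Information and Control* 71:181–185.

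[Poole, 1985] D. L. Poole. On the comparison of theories: Preferring the most specific explanation. *Proc. 9th IJCAI*, pp. 144–147.

[Seiferas et al., 1978] J. I. Seiferas, M. J. Fischer, and A. R. Meyer. Separating nondeterministic time complexity classes. *J. ACM* 25:146–167.

[Simari & Loui, 1992] G. R. Simari and R. P. Loui. A mathematical treatment of defeasible reasoning and its implementation. *Artificial Intelligence* 53:125–157.

[Stolzenburg et al., 2003] F. Stolzenburg, A. J. García, C. I. Chesñevar, and G. R. Simari. Computing generalized specificity. *J. Applied Non-Classical Logics* 13:87–113.

[Tseitin, 1968] G. S. Tseitin. On the complexity of derivation in propositional calculus. In *Studies in Constructive Mathematics and Mathematical Logic, Part II*, pp. 115–125.

[Wirth & Stolzenburg, 2013] C.-P. Wirth and F. Stolzenburg. *David Poole's Specificity Revised.* SEKI Report SR-2013-01, version of Nov. 22, 2013. arXiv:1308.4943.

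[Wirth & Stolzenburg, 2014] C.-P. Wirth and F. Stolzenburg. David Poole's specificity revised. *Proc. 14th KR*, pp. 168–177. AAAI Press.

[Wirth & Stolzenburg, 2016] C.-P. Wirth and F. Stolzenburg. A series of revisions of David Poole's specificity. *Annals of Mathematics and Artificial Intelligence.* doi:10.1007/s10472-015-9471-9.
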